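# Complete splitting of Markov chains with finite mutual information

Claude

*Autonomous unpublished manuscript*

**Abstract:** The splitting technique gives a Harris chain one artificial atom, which it may visit very seldom. We show that a stationary Markov chain on a countably generated space can be split completely whenever the mutual information $I$ between two consecutive states is finite. Its three-step kernel is then, almost everywhere, an exact countable sum of product kernels. An extension of the chain therefore lies in an atom at every third step. The entropy of the atom occupied is at most $C(1+I)$, with $C$ universal, and no condition on smoothness, dimension or mixing is needed. It follows that some skeleton of a stationary chain is a hidden Markov chain with countable hidden state of finite entropy if and only if the mutual information is finite at some lag. The linear order of the bound is optimal. So is the number of steps: there are reversible chains with continuous transition density, uniformly as close to 1 as desired, whose two-step kernel has no such decomposition of finite entropy.

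## 1 Introduction

### 1.1 On reducing Markov chains to countable ones

Every state of a countable Markov chain is an atom, so such a chain starts afresh from some atom at each step. On a general state space the substitute is the splitting technique of [1] and [13]. It begins with a minorization $\Pi^m(x,\cdot)\ge s(x)\nu$ of the transition kernel, which an irreducible chain satisfies for some $m$ by [6], and turns the product kernel $s\otimes\nu$ into an atom. Bertail and Clémençon [3], [4] built a statistical methodology on this construction. They also met its main limitation. A larger small set forces a smaller lower bound on the density, so even the best choice (see §3.2 of [3]) captures only part of the kernel. The rest produces no regeneration.

One may ask instead for a *complete splitting*
$$\Pi^m(x,\cdot)=\sum_j s_j(x)\,\nu_j .$$
The chain is then in an atom at every $m$-th step, and the atoms it visits form a countable Markov chain. What matters is the effective number of atoms. We measure it by the entropy $H(q)$ of the weights $q_j=\mu(s_j)$, where $\mu$ is the stationary law. This entropy is at least the mutual information $I(X_0;X_m)$. We prove a converse: every stationary chain with $I(X_0;X_1)<\infty$ has a complete splitting with
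$$m=3\qquad\text{and}\qquad H(q)\le C\,\bigl(1+I(X_0;X_1)\bigr).$$

The closest earlier work is that of Kendall and Montana [7]. They showed that a chain with a measurable transition density may have no nontrivial small set of order one, that its two-step density is always a countable sum of products, and that this yields a latent discrete chain. Their theorem is qualitative. We shall see that no entropy bound can hold at two steps.

In information theory, the least entropy of a variable that makes two others conditionally independent is their *common entropy* [8]. Li and El Gamal [9] bounded it under convexity assumptions, for instance by the mutual information plus 24 bits for a log-concave density on the plane. They noted that it is unclear when it is finite for continuous variables. Theorem 1 gives a sufficient condition that involves no geometry. Bounds by mutual information are known for arbitrary pairs when unlimited shared randomness is free [10]. That randomness would have to be part of the label of an atom, so those bounds do not control a splitting.

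The proof borrows four ideas:

- the lemma on paths of length three behind the Balog–Szemerédi–Gowers theorem ([5], [15]; see also [14]), which finds one large product below a kernel;
- the approximation of a mixture by a random sample of its components [16];
- the use of an expensive label on a remainder of small mass, as in [8] and [17];
- the folding construction of Ben-Tal and Nemirovski for the Euclidean ball [2].

The difficulty is exactness. What remains after some products are subtracted from a kernel is no longer a composition of three kernels, and by [7] a general remainder may dominate no nonzero product. We repair the sampling error inside the cells of a very fine partition, and arrange that everything left over is again a composition of three kernels.

### 1.2 Outline

Section 2 fixes the notation. Section 3 proves the entropy bound, first for bounded kernels and then in general. Section 4 constructs the completely split chain and gives consequences and examples. Section 5 shows that neither the order of the bound nor the number of steps can be improved. Section 6 lists some open questions.

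## 2 Theoretical background

### 2.1 Notation and definitions

All measurable spaces are countably generated and logarithms are natural. The letter $C$ denotes a universal constant whose value may change between occurrences. The Markov chain $X=(X_n)_{n\ge0}$ has kernel $\Pi$ and, unless stated otherwise, starts from an invariant probability $\mu$. Its law when started from $\nu$ is $\mathbb P_\nu$.

If the law of $(U,V)$ has a density $p$ with respect to the product of its marginals, then $I(U;V)=\mathbb E\log p(U,V)$. Otherwise $I(U;V)=\infty$. We write $I=I(X_0;X_1)$.

Shannon entropy is denoted by $H$. Comparison with the weights $2^{-i-1}$ gives
$$H(\zeta)\le 1+\mathbb E\zeta\qquad\text{for any random }\zeta\in\{0,1,2,\dots\}.\tag{1}$$

### 2.2 Common entropy

Let $M$ be a probability measure on a product of two spaces. Define $G(M)$ as the infimum of $H(q)$ over all countable representations
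$$M=\sum_j q_j\,\alpha_j\otimes\nu_j$$
with probability measures $\alpha_j,\nu_j$. If there is none, $G(M)=\infty$. A finite nonzero measure is first normalized, and $G(U;V)$ refers to the law of $(U,V)$.

The index $j$ makes $U$ and $V$ conditionally independent, so $I(U;V)\le G(U;V)$. Passing either variable through a transition kernel cannot increase $G$. For a countable mixture of probability measures, the chain rule for entropy gives
$$G\Bigl(\sum_i q_iM_i\Bigr)\le H(q)+\sum_i q_i\,G(M_i).\tag{2}$$

When reference probabilities $dw$ and $dz$ are fixed, we identify a nonnegative function of $(w,z)$ with the measure having that density. A *product* is a function $a(w)b(z)$ with $a,b\ge0$ measurable. The reference probability of a set $S$ is written $|S|$.

## 3 Decomposing three transitions into products

The main result requires neither stationarity nor homogeneity.

**Theorem 1.** *For any Markov chain $(X_0,X_1,X_2,X_3)$ with values in countably generated spaces,*
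$$G(X_0;X_3)\le C\,\bigl(1+I(X_0;X_1)+I(X_1;X_2)+I(X_2;X_3)\bigr).$$

### 3.1 Bounded case

Consider four probability spaces with measures $dw,dx,dy,dz$, and measurable functions $k_1(w,x)$, $k_2(x,y)$, $k_3(y,z)$ with values in $[0,1]$. Set
$$k_{12}(w,y)=\int k_1k_2\,dx,\qquad k_{23}(x,z)=\int k_2k_3\,dy,\qquad k(w,z)=\iint k_1k_2k_3\,dx\,dy .$$
We call $k$ *admissible* if its mass $\eta=\iint k\,dw\,dz$ is positive, and we put $L=1+\log(1/\eta)$.

**Proposition 1.** *Every admissible kernel satisfies $G(k)\le CL$.*

The proof uses four lemmas. The first continues the construction of [2] indefinitely, so that it becomes an identity.

**Lemma 1.** *For $u,v$ in the closed unit ball of $\mathbb R^n$, one can write*
$$1+\langle u,v\rangle=\sum_{s\ge0}\Lambda_s(u,v),$$
*where each $\Lambda_s$ is a sum of at most $4n$ products and $\sum_s s\Lambda_s\le C(1+\log n)$.*

*Proof.* Put $U_i=(u_1^2+\dots+u_i^2)^{1/2}$ and $U_0=0$. Define $\alpha_i\in[0,\pi/2]$ by $(U_{i-1},|u_i|)=U_i(\cos\alpha_i,\sin\alpha_i)$, with $\alpha_i=0$ if $U_i=0$. Define $V_i$ and $\beta_i$ from $v$ in the same way. Then
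$$U_iV_i\bigl(1-\cos(\alpha_i-\beta_i)\bigr)=U_iV_i-U_{i-1}V_{i-1}-|u_i||v_i|.$$
Summing over $i$ gives
$$1+\langle u,v\rangle=\Lambda_0+\sum_{i=1}^nU_iV_i\bigl(1-\cos(\alpha_i-\beta_i)\bigr),$$
where
$$\Lambda_0=(1-\|v\|)+(1-\|u\|)\|v\|+2\sum_i(u_i^+v_i^++u_i^-v_i^-).$$

Let $\alpha,\beta\in[0,2\phi]$ with $\phi\le\pi/4$, and put $a=\alpha-\phi$, $b=\beta-\phi$. Then
$$1-\cos(\alpha-\beta)=2(\sin a)^+(\sin b)^-+2(\sin a)^-(\sin b)^++\bigl(1-\cos(|a|-|b|)\bigr).$$
The first two terms are products, and their sum is at most $2\phi^2$. The last term has the original form, with angles in $[0,\phi]$.

Apply this identity successively with $\phi=\pi2^{-s-1}$, $s=1,2,\dots$. The remainder tends to 0. Let $\Lambda_s$ collect the $2n$ products obtained at stage $s$, so that $\Lambda_s\le5n4^{-s}$. We also have $\sum_s\Lambda_s\le2$. Cutting the series $\sum_s s\Lambda_s$ at $s=\lceil\log_4n\rceil$ gives the stated bound. ∎

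The next lemma shows that a positive constant absorbs a small, nearly finite-dimensional perturbation.

**Lemma 2.** *Let $w\mapsto u_w$ and $z\mapsto\xi_z$ be measurable maps from probability spaces into a separable real Hilbert space. Let $\rho>0$ and $N\ge1$, and let $V_0\subset V_1\subset\cdots$ be subspaces with $\dim V_j\le2\cdot4^jN$. Suppose that, for all $w,z,j$,*
$$\|u_w\|\le1,\qquad\|\xi_z\|\le2\rho,\qquad\operatorname{dist}(\xi_z,V_j)\le2\rho\,2^{-j}.$$
*If $t(w)\ge8\rho$ is integrable, then $t(w)+\langle u_w,\xi_z\rangle$ is positive and has common entropy at most $C(1+\log N)$.*

*Proof.* Let $P_j$ be the orthogonal projection onto $V_j\ominus V_{j-1}$, with $V_{-1}=\{0\}$. Then $\xi_z=\sum_jP_j\xi_z$ and $\|P_j\xi_z\|\le4\rho2^{-j}$. Hence
$$t(w)+\langle u_w,\xi_z\rangle=(t(w)-8\rho)+\sum_{j\ge0}4\rho2^{-j}\Bigl(1+\Bigl\langle P_ju_w,\frac{2^jP_j\xi_z}{4\rho}\Bigr\rangle\Bigr).$$
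The first term is a product. Apply Lemma 1 to the $j$-th term of the series, in dimension $n_j\le2\cdot4^jN$. The resulting products are labelled by $j$, by $s$, and by an index with at most $4n_j$ values.

The total mass is at least $6\rho$. After normalization, the value $j$ therefore has probability at most $2^{1-j}$, and the mean of $s$ is at most $C\sum_j2^{-j}(1+j+\log N)$. The chain rule and (1) finish the proof. ∎

The third lemma is a weighted form of the classical lemma on paths of length three.

**Lemma 3.** *For $0<\tau<1$, define*
$$S_\tau(y)=\{w:k_{12}(w,y)\ge\tau\},\qquad S'_\tau(y)=\Bigl\{z:\int k_2(x,y)\,\mathbb I\{k_{23}(x,z)<\tau^2\}\,dx\le\frac\tau2\Bigr\}.$$
*Then $k\ge\tau^3/2$ on $S_\tau(y)\times S'_\tau(y)$ for every $y$. Under the measure $k_{12}(w,y)k_3(y,z)\,dw\,dy\,dz$, the set where $(w,z)\notin S_\tau(y)\times S'_\tau(y)$ has mass at most $3\tau$.*

*Proof.* On the rectangle,
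$$k(w,z)\ge\tau^2\int k_1(w,x)k_2(x,y)\,\mathbb I\{k_{23}(x,z)\ge\tau^2\}\,dx\ge\tau^2(\tau-\tau/2).$$
The set $\{w\notin S_\tau(y)\}$ has mass at most $\tau$. By Markov's inequality, the set $\{z\notin S'_\tau(y)\}$ has mass at most
$$\frac2\tau\iint k_{23}\,\mathbb I\{k_{23}<\tau^2\}\,dx\,dz\le2\tau.\qquad∎$$

We come to the main step. A *residual term* is a positive multiple of the restriction of $k$ to a rectangle $S\times S'$. Terms of mass zero are always discarded. Once the reference measures on $S$ and $S'$ are normalized, such a restriction is admissible, with mass $(|S||S'|)^{-1}\iint_{S\times S'}k$. It thus has its own value of $L$.

**Lemma 4.** *An admissible kernel $k$ is almost everywhere a countable sum of products and residual terms with the following property. If $q_i$ is the share of the mass carried by the $i$-th term, and $L_i$ is the value of $L$ for a residual term, then*
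$$H(q)\le CL\qquad\text{and}\qquad\sum_{i\ \mathrm{residual}}q_iL_i\le L/2 .$$

*Proof.* For $\ell\ge1$ set
$$\tau_\ell=\eta2^{-\ell},\qquad\rho_\ell=\tau_\ell^3/20,\qquad N_\ell=\lceil\rho_\ell^{-14}\rceil,\qquad\text{and let}\quad\theta=\sum_{\ell\ge1}\rho_\ell^4 .$$
We have $\rho_\ell\le\eta/160$, $\sum_\ell\rho_\ell\le\eta/16$, $\theta\le1/16$ and $\log N_\ell\le C(L+\ell)$.

*Step 1: cells.* Let $T:L^2(dy)\to L^2(dx)$ be the operator with kernel $k_2$. Its Hilbert–Schmidt norm is at most 1, so its $n$-th singular value is at most $n^{-1/2}$. There are therefore increasing subspaces $F_n$ with $\dim F_n\le n$ and
$$\operatorname{dist}(Th,F_n)\le n^{-1/2}\|h\|.\tag{3}$$

For $\rho\le1/160$, take $n=\lceil16\rho^{-2}\rceil$ and a $\rho/4$-net of the unit ball of $F_n$. This partitions the image under $T$ of the unit ball into at most $(1+8/\rho)^n\le\exp(\rho^{-3})$ Borel sets of diameter at most $\rho$. The same holds for the adjoint $T^*$.

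Put $u_w=k_1(w,\cdot)$ and $v_z=k_{23}(\cdot,z)=Tk_3(\cdot,z)$, so that
$$k(w,z)=\langle u_w,v_z\rangle=\langle T^*u_w,k_3(\cdot,z)\rangle .$$
Pull the above partitions back by $w\mapsto T^*u_w$ and $z\mapsto v_z$, and take common refinements over $\rho_1,\dots,\rho_\ell$. This gives nested partitions of the $w$-space and of the $z$-space. We call their members at stage $\ell$ the *$\ell$-cells*.

Each space has at most $\exp(2\rho_\ell^{-3})$ such cells. On an $\ell$-cell, $T^*u_w$ or $v_z$ varies by at most $\rho_\ell$. Hence $k$ varies by at most $2\rho_\ell$ on any pair $c\times c'$ of $\ell$-cells. Call the pair *good* if $k\ge8\rho_\ell$ everywhere on it.

*Step 2: levels.* Let $A_\ell(y)$ be the union of the $\ell$-cells that meet $S_{\tau_\ell}(y)$ in positive measure. Define $B_\ell(y)$ likewise from $S'_{\tau_\ell}(y)$. Since $\tau_\ell^3/2=10\rho_\ell$, Lemma 3 shows that every pair of $\ell$-cells in $A_\ell(y)\times B_\ell(y)$ is good.

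Let $\gamma_\ell(w,y,z)$ be the indicator that $\ell$ is the first index with $(w,z)\in A_\ell(y)\times B_\ell(y)$. This function is measurable and has three properties:

- it depends on $w$ and $z$ only through their $\ell$-cells, because the partitions are nested;
- it vanishes unless these cells form a good pair;
- for fixed $y$, it is a sum of at most $2^{\ell-1}$ products, as one sees by sorting $w$ according to its membership of $A_1(y),\dots,A_{\ell-1}(y)$.

Define
$$k^{[\ell]}(w,z)=\int\gamma_\ell(w,y,z)\,k_{12}(w,y)\,k_3(y,z)\,dy .$$
Up to null sets, $A_\ell(y)\supset S_{\tau_\ell}(y)$ and $B_\ell(y)\supset S'_{\tau_\ell}(y)$. By Lemma 3, the nonnegative kernel $k-\sum_{j\le\ell}k^{[j]}$ has mass at most $3\tau_\ell$. Therefore
$$k=\sum_{\ell\ge1}k^{[\ell]}\quad\text{a.e.},\qquad\iint k^{[\ell]}\le6\eta2^{-\ell}.\tag{4}$$

*Step 3: sampling.* For each $\ell$, draw $y_{\ell,1},\dots,y_{\ell,N_\ell}$ independently from $dy$ and set
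$$\widehat k^{[\ell]}(w,z)=\frac1{N_\ell}\sum_i\gamma_\ell(w,y_{\ell,i},z)\,k_{12}(w,y_{\ell,i})\,k_3(y_{\ell,i},z).$$
This is a sum of at most $2^\ell N_\ell$ products. If $w$ lies in the $\ell$-cell $c$, then
$$k^{[\ell]}(w,z)-\widehat k^{[\ell]}(w,z)=\langle u_w,e_\ell(c,z)\rangle .$$
Here $e_\ell(c,z)\in L^2(dx)$ is the mean minus the sample mean of the random vector
$$\gamma_\ell(c,y,z)\,k_3(y,z)\,k_2(\cdot,y),$$
whose norm is at most 1.

Fix $c$ and $z$. We have $\mathbb E\|e_\ell(c,z)\|\le N_\ell^{-1/2}\le\rho_\ell^5/2$, and changing one sample point changes the norm by at most $2/N_\ell$. By McDiarmid's inequality [11], a function of $N$ independent variables with such differences exceeds its mean by more than $a$ with probability at most $e^{-Na^2/2}$. Thus
$$\mathbb P\bigl(\|e_\ell(c,z)\|>\rho_\ell^5\bigr)\le\exp(-\rho_\ell^{-4}/8).$$

Let $D$ be the set of $z$ for which $\|e_\ell(c,z)\|>\rho_\ell^5$ for some $\ell$ and some $\ell$-cell $c$. Then
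$$\mathbb E|D|\le\sum_\ell\exp(2\rho_\ell^{-3}-\rho_\ell^{-4}/8)\le\sum_\ell\rho_\ell\le\eta/16 .$$
Fix a sample for which $|D|\le\eta/16$. The restriction of $k$ to $\{z\in D\}$ is our first residual term.

For $z\notin D$ we have $|k^{[\ell]}-\widehat k^{[\ell]}|\le\rho_\ell^5$. By (4), almost everywhere on $\{z\notin D\}$,
$$k=(1-\theta)\sum_\ell\widehat k^{[\ell]}+\sum_\ell r_\ell,\qquad r_\ell=\rho_\ell^4\,k+(1-\theta)\bigl(k^{[\ell]}-\widehat k^{[\ell]}\bigr),\tag{5}$$
and both series converge absolutely.

*Step 4: repairing the error.* Fix $\ell$ and write $\rho=\rho_\ell$, $N=N_\ell$. Consider $r_\ell$ on $c\times(c'\setminus D)$, where $c,c'$ are $\ell$-cells. If the pair is not good, then $k^{[\ell]}$ and $\widehat k^{[\ell]}$ vanish there. So $r_\ell=\rho^4k$, which is a residual term.

If the pair is good, choose $z_0\in c'$. Then
$$\rho^{-4}r_\ell(w,z)=k(w,z_0)+\langle u_w,\xi_z\rangle,\qquad\xi_z=v_z-v_{z_0}+(1-\theta)\rho^{-4}e_\ell(c,z).$$
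We have $k(w,z_0)\ge8\rho$ and $\|\xi_z\|\le2\rho$. Moreover, $\xi_z$ is a linear combination of the vectors $k_2(\cdot,y_{\ell,i})$ plus $Th$, where
$$h(y)=k_3(y,z)-k_3(y,z_0)+(1-\theta)\rho^{-4}\gamma_\ell(c,y,z)k_3(y,z),\qquad\|h\|\le2\rho^{-4}.$$
Let $V_j$ be the span of these $N$ vectors and of $F_{4^jN}$. By (3),
$$\operatorname{dist}(\xi_z,V_j)\le2^{-j}N^{-1/2}\cdot2\rho^{-4}\le2\rho\,2^{-j}.$$
Lemma 2 now writes $r_\ell$, on this rectangle, as a countable sum of products with entropy at most $C(1+\log N)$. In particular, $r_\ell\ge0$ on $\{z\notin D\}$.

*Step 5: entropy.* Group the terms as follows: the restriction to $\{z\in D\}$, and, for each $\ell$, the two parts $(1-\theta)\widehat k^{[\ell]}$ and $r_\ell$ of (5). The shares of the mass $\eta$ carried by these two parts are at most
$$6\cdot2^{-\ell}+\rho_\ell^5/\eta\le7\cdot2^{-\ell}\qquad\text{and}\qquad\rho_\ell^4+\rho_\ell^5/\eta\le2\rho_\ell^4,$$
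respectively. By (1), the choice of group has entropy at most $C$. Within $r_\ell$, naming the pair of cells costs at most $4\rho_\ell^{-3}$. Hence
$$H(q)\le C+\sum_\ell7\cdot2^{-\ell}\log(2^\ell N_\ell)+\sum_\ell2\rho_\ell^4\bigl(4\rho_\ell^{-3}+C(1+\log N_\ell)\bigr)\le CL .$$

*Step 6: residual terms.* Let $m_i$ be the mass of the $i$-th residual term. Let $a_i$ be its coefficient, 1 or $\rho_\ell^4$, times the reference measure of its rectangle. Then $L_i=1+\log(a_i/m_i)$, and
$$\sum_ia_i\le|D|+\theta\le1,\qquad m:=\sum_im_i\le|D|+\theta\eta\le\eta/8 .$$
By concavity of the logarithm, $\sum_im_iL_i\le m(1+\log(1/m))$. With $\omega=m/\eta\le1/8$, and since $L\ge1$, we obtain
$$\sum_{i\ \mathrm{residual}}q_iL_i\le\omega L+\omega\log(1/\omega)\le L/8+1/e\le L/2.\qquad∎$$

*Proof of Proposition 1.* Apply Lemma 4 to $k$, then to each residual term, and continue indefinitely. After $n$ rounds, the sum over the remaining residual terms of their share times their value of $L$ is at most $2^{-n}L$. Every value of $L$ is at least 1, so their total share tends to 0. The products obtained therefore sum to $k$.

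Label each product by the finite sequence of choices leading to it. The choice made in round $n+1$ has conditional entropy at most $C2^{-n}L$. By the chain rule, the label has entropy at most $2CL$. ∎

### 3.2 General case

*Proof of Theorem 1.* Assume that the three mutual informations are finite. With respect to the product of its four marginals, the chain has density $p_1(w,x)p_2(x,y)p_3(y,z)$. Put
$$\zeta_i=\lceil\log^+p_i(X_{i-1},X_i)\rceil,\qquad\zeta=(\zeta_1,\zeta_2,\zeta_3),\qquad|\zeta|=\zeta_1+\zeta_2+\zeta_3 .$$
Since $p\log(1/p)\le1/e$, we have $\mathbb E\zeta_i\le I(X_{i-1};X_i)+2$.

Given $\zeta=n=(n_1,n_2,n_3)$, the law of $(X_0,X_3)$ is proportional to the admissible kernel built from
$$k_i=e^{-n_i}\,p_i\,\mathbb I\{\lceil\log^+p_i\rceil=n_i\}.$$
The mass of this kernel is $e^{-|n|}\,\mathbb P(\zeta=n)$. By (2) and Proposition 1,
$$G(X_0;X_3)\le H(\zeta)+C\bigl(1+\mathbb E|\zeta|+H(\zeta)\bigr).$$
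Finally, (1) gives $H(\zeta)\le3+\mathbb E|\zeta|$. ∎

## 4 Splitting the sample path completely

### 4.1 The completely split chain

Let $X$ be stationary with $I<\infty$.

**Algorithm 1** *(Complete splitting)*

1. *Using Theorem 1, write the law of $(X_0,X_3)$ as $\sum_jq_j\,\alpha_j\otimes\nu_j$, with $q_j>0$ and $H(q)\le C(1+I)$.*
2. *Let $g_j$ be the density of $q_j\,\alpha_j\otimes\nu_j$ with respect to that law, and let $s_j=q_j\,d\alpha_j/d\mu$.*
3. *Given the path $X$, draw labels $J_0,J_1,\dots$ independently, with $\mathbb P(J_n=j\mid X)=g_j(X_{3n},X_{3n+3})$.*

**Theorem 2.** *Let $X$ be stationary with $I<\infty$. For $\mu$-almost every $x$,*
$$\Pi^3(x,\cdot)=\sum_js_j(x)\,\nu_j,\qquad\text{where }\ \mu(s_j)=q_j\ \text{ and }\ H(q)\le C(1+I).$$
*The labels of Algorithm 1 have the following properties.*

*(i) Every label is an atom: given $J_n=j$, the path $(X_i)_{i\ge3n+3}$ has law $\mathbb P_{\nu_j}$ and is independent of $(X_0,\dots,X_{3n},J_0,\dots,J_{n-1})$.*

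*(ii) $J$ is a stationary Markov chain with marginal $q$ and transition matrix $Q(i,j)=\nu_i(s_j)$. It is irreducible and aperiodic if $X$ is an aperiodic Harris chain.*

*(iii) Given $J$, the states $X_{3n}$, $n\ge1$, are independent, with laws proportional to $s_{J_n}(x)\,\nu_{J_{n-1}}(dx)$.*

*(iv) The return time $R=\inf\{n\ge1:J_n=J_0\}$ satisfies $\mathbb E\log R\le C(1+I)$.*

*Proof.* The formula for $\Pi^3$ is the disintegration of the identity in step 1. It holds outside a single null set because the state space is countably generated. Also $\sum_jq_j\nu_j=\mu$, so no $\nu_j$ charges that set.

Given $X_0,\dots,X_{3n}$ and the earlier labels, the pair $(J_n,X_{3n+3})$ has law $s_j(X_{3n})\,\nu_j(dy)$. With the Markov property, this proves (i). It also shows that $X_0,J_0,X_3,J_1,\dots$ is a Markov sequence whose transitions alternate between $s_j(x)$ and $\nu_j(dy)$. This gives (iii) and the first part of (ii).

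If $X$ is aperiodic and Harris, it converges to $\mu$ in total variation from every initial law. Hence $Q^n(i,j)=\nu_i\Pi^{3(n-1)}(s_j)\to q_j>0$.

Finally, Kac's theorem gives $\mathbb E(R\mid J_0=j)\le1/q_j$. By Jensen's inequality, $\mathbb E\log R\le H(q)$. ∎

*Remark 1.* With a single atom, the path begins with a non-regenerative block, which has to be dropped or controlled by separate moment conditions (see [3]). Here the stationary chain starts afresh from an atom at time 3. Property (iv) bounds the length of the ensuing cycle without any mixing assumption.

### 4.2 Countable representations

Call a sequence *hidden Markov with finite entropy* if it has the law of conditionally independent observations of a stationary countable Markov chain $(\xi_n)$ with $H(\xi_0)<\infty$. The law of the $n$-th observation must depend only on $\xi_n$.

**Corollary 1.** *A stationary Markov chain has a skeleton $(X_{mn})_n$ that is hidden Markov with finite entropy if and only if $I(X_0;X_k)<\infty$ for some $k\ge1$. One may then take $m=3k$, with hidden entropy at most $C(1+I(X_0;X_k))$.*

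*Proof.* For sufficiency, apply Theorem 2 to $\Pi^k$ and take $\xi_n=(J_{n-1},J_n)$ for $n\ge1$. The shift of the time origin is harmless by stationarity. Conversely, in any such representation $X_0$ and $X_m$ are independent given $\xi_0$, so $I(X_0;X_m)\le H(\xi_0)$. ∎

As with any three-step minorization, property (i) leaves out the two states between $X_{3n}$ and $X_{3n+3}$. For a discrete observable this gap can be closed.

**Corollary 2.** *Let $X$ be stationary with $I<\infty$. Let $f$ be a measurable map into a countable set, with $H_f=H(f(X_0))<\infty$. Then the whole sequence $(f(X_n))_{n\ge0}$ has the law of a function of a stationary countable Markov chain $(\xi_n)$ with*
$$H(\xi_0)\le C(1+I+H_f).$$
*If $X$ is also aperiodic and Harris, the sequence divides, after an initial block, into i.i.d. blocks of mean length at most $e^{H(\xi_0)}$.*

*Proof.* Put $V_n=(f(X_{3n}),f(X_{3n+1}),f(X_{3n+2}))$. Given $V_0$, the variables $X_0,\dots,X_3$ still form a Markov chain. Their conditional informations satisfy
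$$I(X_{i-1};X_i\mid V_0)\le I+H(V_0)\le I+3H_f .$$
Apply Theorem 1 for each value of $V_0$. This writes the law of $(X_0,V_0,X_3)$ as $\sum_jq_j\,\alpha_j\otimes\delta_{v(j)}\otimes\nu_j$, with $H(q)\le C(1+I+H_f)$.

Draw labels as in Algorithm 1, using densities with respect to this law. As in Theorem 2, $J$ is a stationary Markov chain, and now $V_n=v(J_n)$.

Let $U$ be independent and uniform on $\{0,1,2\}$, and put
$$\xi_n=\bigl(J_{\lfloor(n+U)/3\rfloor},\ (n+U)\bmod3\bigr).$$
This is a stationary Markov chain with $H(\xi_0)=H(q)+\log3$, and $f(X_{n+U})$ is a fixed function of $\xi_n$. By stationarity, $(f(X_{n+U}))_n$ has the required law.

In the aperiodic Harris case, $\xi$ is irreducible. Cut the sequence at the visits to its most likely state, whose probability is at least $e^{-H(\xi_0)}$, and apply Kac's theorem. ∎

### 4.3 Some illustrative examples

If $\Pi(x,\cdot)$ has density $p(x,\cdot)$ with respect to some fixed probability measure, then $I\le\mathbb E\log p(X_0,X_1)$. In particular, a density bounded by $K$ gives $I\le\log K$, whatever the state space.

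*Example 1: nonlinear autoregression.* Consider the model $X_{n+1}=m(X_n)+\sigma(X_n)\varepsilon_{n+1}$ with i.i.d. noise. In [3], a small set is obtained for it from the continuity of $m$, $\sigma$ and the noise density. Suppose instead that these functions are measurable, that $\sigma\ge\sigma_0>0$, that the noise density is bounded by $B$, and that $\mu$ has finite variance $v$. A Gaussian reference measure gives
$$I\le\log\bigl(B\sqrt{2\pi ev}/\sigma_0\bigr),$$
so Theorem 2 applies.

*Example 2: sampled Markov processes.* Let $(X_t)_{t\ge0}$ be a stationary Markov process with $I(X_0;X_t)<\infty$ for all $t>0$. Then
$$I(X_0;X_t)\le G(X_0;X_t)\le C\bigl(1+I(X_0;X_{t/3})\bigr).$$
At every sampling interval, the sampled chain can thus be split completely in one step, and it is itself hidden Markov with finite entropy.

## 5 Optimality of the bound

The linear order is necessary at any fixed number $m$ of steps. Consider the chain on $N$ states that stays put with probability $1-\varepsilon$ and otherwise jumps uniformly. It has $I\le\log N$, while $G(X_0;X_m)\ge I(X_0;X_m)\to\log N$ as $\varepsilon\to0$.

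The number of steps cannot be lowered either, even under Doeblin's condition.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a stationary reversible chain on a compact metric space whose transition density with respect to $\mu$ is continuous and takes values in $[1-\varepsilon,1+\varepsilon]$, and for which*
$$G(X_0;X_1)=G(X_0;X_2)=\infty .$$

We first prove an inequality on the cube. It is a discrete relative of the improved Gaussian reverse hypercontractivity studied in [12]. Densities below are taken with respect to the uniform law, and $\operatorname{Ent}(a)=\int a\log a$.

**Lemma 5.** *Let $a,b$ be probability densities on $\{-1,1\}^d$ with mean vectors $m,m'$, and put*
$$\Phi_\rho(a,b)=\iint a(w)b(z)\prod_{j=1}^d(1+\rho w_jz_j)\,dw\,dz .$$
*Then $\|m\|^2\le2\operatorname{Ent}(a)$ and, for $|\rho|\le1/8$,*
$$\log\Phi_\rho(a,b)\ge\rho\langle m,m'\rangle-C\rho^2\bigl(\operatorname{Ent}(a)+\operatorname{Ent}(b)\bigr).$$

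*Proof.* Let $\alpha_j$ be the conditional mean of $w_j$ given $w_1,\dots,w_{j-1}$ under $a$, and define $\beta_j$ likewise from $b$. The chain rule and Pinsker's inequality give
$$\sum_j\mathbb E\alpha_j^2\le2\operatorname{Ent}(a),\qquad\sum_j\mathbb E\beta_j^2\le2\operatorname{Ent}(b).\tag{6}$$
Since $m_j=\mathbb E\alpha_j$, the first claim follows.

Couple $a$ and $b$ coordinate by coordinate. Given the earlier coordinates, let $(w_j,z_j)=(s,t)$ with probability
$$P_{\alpha,\beta,\rho}(s,t)=\tfrac14(1+\alpha s)(1+\beta t)\bigl(1+\rho(s-\alpha)(t-\beta)\bigr),$$
where $\alpha=\alpha_j$ and $\beta=\beta_j$. This law has the required conditional marginals. Jensen's inequality under the coupling gives $\log\Phi_\rho(a,b)\ge\sum_j\mathbb E\,\psi(\alpha_j,\beta_j,\rho)$, with
$$\psi(\alpha,\beta,\rho)=\sum_{s,t=\pm1}P_{\alpha,\beta,\rho}(s,t)\log\frac{1+\rho st}{1+\rho(s-\alpha)(t-\beta)} .$$

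The function $\psi$ is smooth on $[-1,1]^2\times[-1/8,1/8]$. At $\rho=0$ it vanishes and $\partial_\rho\psi=\alpha\beta$. It also vanishes at $\alpha=\beta=0$ and is unchanged under $(\alpha,\beta)\mapsto(-\alpha,-\beta)$. Consequently $|\partial_\rho^2\psi|\le C(\alpha^2+\beta^2)$, and
$$\psi(\alpha,\beta,\rho)\ge\rho\alpha\beta-C\rho^2(\alpha^2+\beta^2).\tag{7}$$

In the joint filtration, the martingale differences of a function of $w$ are predictable multiples of $w_j-\alpha_j$. The same holds for $z$ with $z_j-\beta_j$. These two increments have conditional covariance $\rho(1-\alpha_j^2)(1-\beta_j^2)$ and conditional variances $1-\alpha_j^2$ and $1-\beta_j^2$. By Cauchy–Schwarz, any functions $F(w)$ and $F'(z)$ therefore satisfy
$$|\operatorname{Cov}(F,F')|\le|\rho|\,(\operatorname{Var}F\,\operatorname{Var}F')^{1/2}.$$
In particular,
$$|\mathbb E\alpha_j\beta_j-m_jm'_j|\le|\rho|\,(\mathbb E\alpha_j^2+\mathbb E\beta_j^2)/2 .$$
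Combining this with (6) and (7) proves the lemma. ∎

**Lemma 6.** *Fix $t\in(0,1]$. The common entropy of the density $1+t\langle w,z\rangle/d$ on $\{-1,1\}^d\times\{-1,1\}^d$ tends to infinity with $d$.*

*Proof.* Suppose that the density equals $\sum_{i\ge1}q_i\,a_i(w)b_i(z)$, where $a_i,b_i$ are probability densities, $q_1\ge q_2\ge\cdots$, and $H(q)\le h$ for some $h\ge1$. We bound $d$ in terms of $t$ and $h$.

Both marginals are uniform, so $a_i,b_i\le1/q_i$. Thus $\operatorname{Ent}(a_i)$ and $\operatorname{Ent}(b_i)$ are at most $\log(1/q_i)$. Let $m_i,m'_i$ be their mean vectors. For a permutation $\sigma$ of the coordinates, put $c_i^\sigma=\sum_jm_{i,j}\,m'_{i,\sigma(j)}$. Computing the mean of $\sum_jw_jz_{\sigma(j)}$ in two ways gives
$$\sum_iq_ic_i^\sigma=\frac td\,\#\{j:\sigma(j)=j\}.\tag{8}$$

We first show that the small weights contribute little to (8). Let $0<\rho\le1/8$. Let $\phi_i$ be the sum of $\Phi_\rho$ and $\Phi_{-\rho}$ for $a_i$ and $b_i$, with $w_j$ paired with $z_{\sigma(j)}$. Direct integration gives $\sum_iq_i\phi_i=2$. Lemma 5, used with both signs, gives
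$$\rho\,|c_i^\sigma|\le\log\phi_i+C\rho^2\log(1/q_i).$$
Since $q_i\le1/i$, the tail $Q=\sum_{i>N}q_i$ is at most $h/\log N$. By concavity of the logarithm,
$$\sum_{i>N}q_i|c_i^\sigma|\le\rho^{-1}Q\log(2/Q)+C\rho h .$$
Choose $\rho$ small and then $N$ large, both depending only on $t$ and $h$, so that
$$\sum_{i>N}q_i|c_i^\sigma|\le t/8\qquad\text{for every }\sigma.\tag{9}$$

Next we find a permutation that moves many coordinates but hardly affects the first $N$ terms. Put
$$M_j=(\sqrt{q_i}\,m_{i,j})_{i\le N},\qquad M'_j=(\sqrt{q_i}\,m'_{i,j})_{i\le N}.$$
By Lemma 5, both $\sum_j\|M_j\|^2$ and $\sum_j\|M'_j\|^2$ are at most $2h$. So, for at least $d/2$ indices $j$, the vector $\sqrt d\,M'_j$ lies in the ball of radius $2\sqrt h$ in $\mathbb R^N$.

Partition this ball into $n_0=n_0(t,h)$ sets of diameter at most $\delta=t/(8\sqrt{2h})$. Let $\sigma$ permute cyclically the indices falling in each set, and fix all other indices. Then $\sigma$ moves at least $d/2-n_0$ indices, and $\sum_j\|M'_j-M'_{\sigma(j)}\|^2\le\delta^2$. By Cauchy–Schwarz,
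$$\Bigl|\sum_{i\le N}q_i(c_i^{\mathrm{id}}-c_i^\sigma)\Bigr|\le\sqrt{2h}\,\delta=t/8 .$$
Subtract the identities (8) for $\mathrm{id}$ and $\sigma$, and use (9) for each. We get $t(1/2-n_0/d)\le3t/8$, that is, $d\le8n_0$. ∎

*Proof of Theorem 3.* For $r\ge1$, put $\kappa_r=\varepsilon2^{-r-1}$. By Lemma 6, choose $d_r$ so that $1+\kappa_r^2\langle w,z\rangle/d_r$ has common entropy at least $r$. Let $\mu$ be the product of the uniform laws on the compact space
$$E=\prod_{r\ge1}\bigl(\{-1,1\}^{d_r}\times\{1,\dots,d_r\}\times\{-1,1\}\bigr).$$
For $x=(w^r,j^r,s^r)_r$ and $\tilde x=(\tilde w^r,\tilde j^r,\tilde s^r)_r$, define
$$p(x,\tilde x)=1+\sum_{r\ge1}\kappa_r\bigl(\tilde s^r\,w^r_{\tilde j^r}+s^r\,\tilde w^r_{j^r}\bigr).$$
This function is continuous and symmetric, takes values in $[1-\varepsilon,1+\varepsilon]$, and integrates to 1 in each variable. It defines a reversible chain with invariant law $\mu$.

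Integrating $p(x,\tilde x)$ over all coordinates of $x$ except $w^r$ leaves $1+\kappa_r\tilde s^rw^r_{\tilde j^r}$. By symmetry, the $w^r$-coordinates of $X_0$ and $X_2$ therefore have joint density
$$\int\bigl(1+\kappa_r\tilde s^rw_{\tilde j^r}\bigr)\bigl(1+\kappa_r\tilde s^rz_{\tilde j^r}\bigr)\,\mu(d\tilde x)=1+\kappa_r^2\,\frac{\langle w,z\rangle}{d_r}.$$
Hence $G(X_0;X_1)\ge G(X_0;X_2)\ge r$ for every $r$. ∎

*Remark 2.* This chain satisfies $\Pi(x,\cdot)\ge(1-\varepsilon)\mu$ for all $x$, so one atom already carries almost all the mass. The obstruction lies entirely in the remaining fraction $\varepsilon$. Thus no lower bound on the size of a small set can, by itself, give a complete splitting of finite entropy.

## 6 Concluding remarks

For stationary chains, mutual information determines the entropy of a complete splitting up to universal constants and a factor of three in the lag:
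$$I(X_0;X_{3k})\le G(X_0;X_{3k})\le C\bigl(1+I(X_0;X_k)\bigr).$$
Several questions remain open.

- We have not tried to optimize $C$. We do not know whether the leading constant in Theorem 1 can be taken equal to 1, with an error of lower order.
- The proof controls the entropy of the labels but gives them no polynomial tail, even for bounded densities, because Lemma 4 uses a very large number of cells. Whether such tails can be achieved is not settled here.
- Like the Nummelin construction, Algorithm 1 uses the transition kernel. The next statistical step would be to estimate the labels from data, as [3] does for a single atom, and to resample over all the atoms at once.
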